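# Limited Memory Methods for Nonsmooth Nonconvex Optimization: A Superpolynomial Lower Bound

Claude

*Autonomous unpublished manuscript*

In this paper we show that limited memory can cost superpolynomially many evaluations in nonsmooth nonconvex optimization. We consider a class of $\Lambda$-Lipschitz, weakly convex, star-convex functions of $n$ variables that can be minimized with $O(n\log\Lambda)$ evaluations and $O(n^2\log\Lambda)$ bits of memory. Let $\alpha\in(0,1)$ be fixed, let $n$ be large, and let $C_\alpha\log n\le\log\Lambda\le n$. We prove that a method with $n^{2-\alpha}\log\Lambda$ bits needs $n^{\Omega(\alpha^2\log(\log\Lambda/\log n))}$ evaluations on this class, either to find an approximately stationary point in the sense of Goldstein or to halve the initial optimality gap. The method may be randomized, and the evaluations are exact and may include derivatives of all orders. The convex case remains open.

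**Keywords:** Nondifferentiable programming, bundle methods, limited memory methods, oracle complexity, lower bounds.

## 1 Introduction

In this paper, we ask how many function and subgradient evaluations it takes to solve the problem

$$\begin{cases}\text{minimize} & f(x)\\ \text{subject to} & x\in\mathbb R^n\end{cases}\tag{1}$$

without storing an $n\times n$ matrix. Here $f$ is Lipschitz continuous but need not be differentiable or convex.

Variable metric bundle methods (see, e.g., [17]) collect subgradient information in a dense matrix. Haarala, Miettinen, and Mäkelä [11] replace this matrix by a few correction vectors and study the global convergence of the resulting limited memory bundle method. Their analysis is asymptotic, and it leaves open what the saving in storage costs in evaluations.

To make the question quantitative, call $x$ *$(\delta,\varepsilon)$-stationary* [10] if some convex combination of Clarke subgradients at points within distance $\delta$ of $x$ has norm at most $\varepsilon$. Let $f$ be $\Lambda$-Lipschitz with $f(0)-\inf f\le\Delta$. Randomized methods that keep a single aggregate subgradient find such a point with $O(\Delta\Lambda^2/(\delta\varepsilon^3))$ evaluations, up to a logarithmic factor [8, 20]. Suppose also that $f$ is weakly convex, that is, $f+\frac\mu2\|\cdot\|^2$ is convex for some $\mu$. Then a cutting plane method of Davis et al. [8] needs only $O(n\Delta/(\delta\varepsilon))$ evaluations, up to factors logarithmic in $\Lambda/\varepsilon$ and $\delta\mu/\varepsilon$. Star-convex functions can also be minimized with a polylogarithmic dependence on the accuracy [13]. Thus, with dense storage, the steepness of $f$ enters only through its logarithm. The question is whether any limited memory method shares this property.

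Woodworth and Srebro [18] posed the corresponding question for convex functions. Lower bounds were proved by Marsden et al. [15] and improved in [3, 6, 16], but they are all polynomial. The strongest ones, due to Menart, Nikolov, and Shamir [16], are of order $n^2/\sqrt M$ for randomized methods with $M$ bits and of order at most $n^{1.6}$ for deterministic ones, up to logarithms.

Superpolynomial bounds are known in two other settings. Blanchard [1] and Yu and Blanchard [19] prove them for feasibility problems, using separation oracles whose answers change with time. Kornowski [12] proves an exponential bound for deterministic methods on general Lipschitz functions. That bound does not involve memory and fails for randomized methods.

A fixed objective function is harder to handle than a changing oracle, because a method can recompute what it cannot store. For example, linear systems can be solved in polynomial time and nearly linear space whatever their condition number [14]. Ill-conditioning alone is therefore no obstacle.

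We answer the question negatively for nonconvex functions. Write $L=\log\Lambda$. We define a class of weakly convex, star-convex functions with $\Delta=1$ that can be minimized exactly with $O(nL)$ evaluations and $O(n^2L)$ bits. For fixed $\alpha\in(0,1)$, large $n$, and $C_\alpha\log n\le L\le n$, we prove that every randomized method with $n^{2-\alpha}L$ bits needs

$$n^{\Omega(\alpha^2\log(L/\log n))}$$

evaluations to find a $(10^{-3},1/2)$-stationary point, or to halve the initial gap. This is $n^{\Omega(\log\log n)}$ for $L=\log^2n$ and $n^{\Omega(\log n)}$ when $L$ is a power of $n$. Hence no method that stores $n^{1-\alpha}$ vectors of $O(L)$-bit numbers is polynomial in $n$ and $L$, whatever its updating formula. As far as we know, no superpolynomial lower bound due to limited memory has been published for a fixed function with exact values and subgradients.

The test functions are maxima of perturbed ellipsoidal norms, which we call levels. A level can be seen only very near the null space of the preceding one. Its perturbation is too small to affect star-convexity, but it prevents a method from learning the level by probing around a few stored points.

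Several ingredients come from earlier work. Layers of hidden subspaces are used in [1], and the idea that a small memory yields few approximate null vectors goes back to [15]. Our notion of rank is the slice dimension of [16], and the division of a run into windows is the technique of Borodin and Cook [4]. The analysis of matrix–vector products adapts arguments from [5, 7].

Section 2 defines the methods and constructs the test functions. Section 3 proves the lower bound, and Section 4 lists the questions that remain open.

## 2 Limited Memory Methods and Test Functions

In this section we first describe the methods and the problem class. We then construct the test functions and show that one evaluation reveals only a small part of their data.

Logarithms are to base 2 unless indicated otherwise, and $L=\log\Lambda$. We denote by $\|\cdot\|$ the Euclidean or spectral norm, by $e_1,\dots,e_n$ the coordinate vectors, and by $P_V$ the orthogonal projection onto a subspace $V$.

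The *germ* $[f]_x$ of a locally Lipschitz function $f$ is its restriction to arbitrarily small neighborhoods of $x$. It determines $f(x)$, the Clarke subdifferential $\partial f(x)$, and all derivatives that exist at $x$.

**Algorithm 1. (General Method with $M$ Bits of Memory).**

*Data:* A number $T$ of evaluations, a random seed $\omega$ independent of $f$, and measurable maps $X_1,\dots,X_{T+1}$ and $\Sigma_1,\dots,\Sigma_T$.

*Step 0:* (*Initialization.*) Set the state $\sigma=0\in\{0,1\}^M$ and $t=1$.

*Step 1:* (*Trial point.*) Set $x_t=X_t(\sigma,\omega)\in\mathbb R^n$.

*Step 2:* (*Evaluation and update.*) Replace $\sigma$ by $\Sigma_t(\sigma,\omega,[f]_{x_t})\in\{0,1\}^M$.

*Step 3:* (*Stopping.*) If $t<T$, increase $t$ by one and go to Step 1. Otherwise, return $X_{T+1}(\sigma,\omega)$.

Only the information carried from one evaluation to the next is restricted. Computation, randomness, and the precision of the trial points are free. In particular, the model contains every finite precision implementation of the limited memory bundle method.

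Let $\mathcal F(n,\Lambda)$ be the class of functions $f:\mathbb R^n\to\mathbb R$ with the following properties.

* (F1) $f$ is $\Lambda$-Lipschitz, its level sets are bounded, and $f+\frac\Lambda2\|\cdot\|^2$ is convex.
* (F2) $f(0)=0$ and $\min f=-1$.
* (F3) There is a ball $B^*$ of radius $1/\Lambda$, centered at a unit vector, such that

$$f(x)+\xi^T(y-x)\le-1\qquad\text{for all }x\in\mathbb R^n,\ \xi\in\partial f(x),\ y\in B^*.\tag{2}$$

Condition (F3) says that every point of $B^*$ is a global minimizer and that $f$ is star-convex about it. With dense storage, this class is easy.

**THEOREM 1.** *Let $\Lambda\ge n$. A deterministic method with $O(n^2L)$ bits finds a global minimizer of every $f\in\mathcal F(n,\Lambda)$ with $O(nL)$ evaluations of the function and one subgradient.*

PROOF. Blanchard, Zhang, and Jaillet [2] prove the following for $\epsilon\le1/\sqrt n$. If a convex subset of the unit ball contains a ball of radius $\epsilon$, then one of its points can be found with $O(n\log(1/\epsilon))$ calls to a separation oracle and $O(n^2\log(1/\epsilon))$ bits.

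We apply this, after scaling, to $B^*$. If a trial point has $f(x)=-1$, we stop. Otherwise, every $\xi\in\partial f(x)$ strictly separates $x$ from $B^*$ by (2). □

From now on, $\alpha\in(0,1)$ is fixed, $n\ge C_\alpha$, and $C_\alpha\log n\le L\le n$, where $C_\alpha$ is a sufficiently large constant. All asymptotic statements refer to $n\to\infty$ and are uniform in $L$ and in the method. We set

$$\begin{gathered}
D=\Big\lfloor\frac\alpha2\log_{100}\frac L{\log n}\Big\rfloor,\qquad N=n^D,\qquad \lambda_j=\Lambda^{100^{-j}},\qquad h_j=\lambda_j^{-8}\quad(j=1,\dots,D),\\
\beta=\alpha/20,\qquad m=\lfloor n^{1-\beta}\rfloor,\qquad a=\lfloor n^\beta\rfloor,\qquad k=\lfloor n^{1-4\beta}\rfloor,\qquad r=ak.
\end{gathered}\tag{3}$$

We may assume that $5/\beta\le D\le\log n$. Since $100^D\le(L/\log n)^{\alpha/2}$, we have $\log\lambda_D\ge100^D\log n$ and $100^D\le n^{\alpha/2}$. Therefore,

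$$\lambda_j=\lambda_{j+1}^{100},\qquad\lambda_D\ge N^{100},\qquad\log\lambda_D\ge n^{-\alpha/2}L.\tag{4}$$

We choose independent random matrices $W_1,\dots,W_D$. For $j<D$, let $E_j$ be a uniformly distributed $m$-dimensional subspace of $\mathbb R^n$. The matrix $W_j$ vanishes on $E_j^\perp$. In an orthonormal basis of $E_j$ it equals $G_jG_j^T$, where $G_j$ is an $m\times m$ standard Gaussian matrix. The last matrix $W_D$ is a uniformly distributed orthogonal projection of rank $\lfloor n/4\rfloor$. The norm of level $j$ is

$$q_j(x)=\big(\|x\|^2+\lambda_jx^TW_jx\big)^{1/2}.$$

Next, we perturb this norm. Write $\lambda=\lambda_j$ and $h=h_j$. Consider the open axis-parallel cubes of side $h$ centered at the points $p$ of the $n+1$ grids

$$h\Big(\mathbb Z^n+\frac t{n+1}(1,\dots,1)\Big),\qquad t=0,\dots,n.$$

Each point lies in at most $n+1$ of these cubes. The concentric closed cubes of side $hn/(n+1)$ still cover $\mathbb R^n$, because each coordinate of a point rules out at most one value of $t$.

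Let $\chi_p$ be a product of smooth one-dimensional cutoff functions that equals one on the smaller cube and has compact support in the larger one. The functions $\varphi_p=\chi_p/\sum_{p'}\chi_{p'}$ form a smooth partition of unity. The cutoffs can be chosen so that

$$\sum_p\|\nabla^l\varphi_p\|=O(n^6h^{-l})\le\lambda h^{-l},\qquad l=1,2.\tag{5}$$

To each cube that meets the unit sphere we attach the *sample*

$$v_p=q_j(p)+h^{3/2}\gamma_p,\qquad g_p=\nabla q_j(p)+h^{1/2}\eta_p.\tag{6}$$

Here $\gamma_p\in\mathbb R$ and $\eta_p\in\mathbb R^n$ are standard Gaussian and independent of everything else. They are drawn once and are part of the objective function. We define

$$\Phi_j(z)=\sum_p\varphi_p(z)\big(v_p+g_p^T(z-p)\big),\qquad H_j(x)=\|x\|\,\Phi_j(x/\|x\|),\qquad H_j(0)=0,$$

where the sum is over these cubes. For $i=1,\dots,n$ and $R\ge3$, the test functions are

$$\begin{aligned}
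f_i(x)&=\max\Big\{-1,\ -4e_i^Tx,\ \max_{j\le D}H_j(x)-1-4e_i^Tx\Big\},\\
f_{i,R}(x)&=\max\{f_i(x),\ \|x\|-R\}.
\end{aligned}\tag{7}$$

Let $P$ be the projection onto the common null space of $W_1,\dots,W_D$. We call the random data *regular* if the following conditions hold.

* (R1) The nonzero eigenvalues of every $W_j$ lie in $[n^{-2},n]$.
* (R2) $\|Pe_i\|\ge0.7$ for every $i$.
* (R3) On every level $j$, all $\gamma_p$ and all coordinates of all $\eta_p$ have absolute value at most $\lambda_j$.

**LEMMA 2.** *The data are regular with probability $1-o(1)$. For regular data, all $j$, and all $x\ne0$, we have*

$$|H_j(x)-q_j(x)|\le\frac{\|x\|}{\lambda_j},\qquad\|\nabla H_j(x)-\nabla q_j(x)\|\le\frac3{\lambda_j},\qquad\|\nabla^2H_j(x)\|\le\frac{4\lambda_j^7}{\|x\|}.\tag{8}$$

PROOF. We have $\|G_j\|\le3\sqrt m$ except with probability $e^{-m/2}$. The least singular value of $G_j$ is below $t/\sqrt m$ with probability $O(t)$ (see [9]). Thus (R1) fails with probability $O(Dn^{-1/2})$.

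The common null space is uniformly distributed and has dimension at least $3n/4-Dm\ge0.7n$. Hence (R2) follows from concentration on the sphere. Level $j$ has $\exp(O(n\log\lambda_j))$ noise variables, so (R3) follows from the Gaussian tail bound.

Let the data be regular, and omit the index $j$. By (R1), we have $\|I+\lambda W\|\le\lambda^2$. Hence $\|\nabla q\|\le\lambda$, and $\|\nabla^2q(x)\|\le2\lambda^2$ for $\|x\|\ge1/2$. On the cube centered at $p$, Taylor's formula and (R3) show that $\ell_p(z)=v_p+g_p^T(z-p)$ satisfies

$$|\ell_p-q|\le\lambda^2h^{3/2}=\lambda^{-10},\qquad\|\nabla\ell_p-\nabla q\|\le\lambda^2h^{1/2}=\lambda^{-2}.$$

Near the unit sphere, $\Phi-q=\sum_p\varphi_p(\ell_p-q)$. By (5), we obtain

$$|\Phi-q|\le\lambda^{-10},\qquad\|\nabla\Phi-\nabla q\|\le2/\lambda,\qquad\|\nabla^2\Phi\|\le3\lambda^7.$$

At a unit vector $z$, with $\Pi=I-zz^T$, we have

$$\nabla H=\Phi z+\Pi\nabla\Phi,\qquad\nabla^2H=\Pi\big(\nabla^2\Phi+(\Phi-z^T\nabla\Phi)I\big)\Pi.$$

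Since $q=z^T\nabla q$, this gives (8) on the unit sphere. The general case follows by homogeneity. □

We call a point $x$ *$i$-aligned* if

$$e_i^Tx\ge\|x\|/10>0\qquad\text{and}\qquad\|W_Dx\|\le\|x\|/100.\tag{9}$$

**LEMMA 3.** *For regular data, $f=f_{i,R}$ belongs to $\mathcal F(n,\Lambda)$. Moreover, let $\|x\|\le R-2$. If $f(x)\le-1/2$ or $x$ is $(10^{-3},1/2)$-stationary, then $x$ is $i$-aligned.*

PROOF. By (8), $f$ is $(\lambda_1+5)$-Lipschitz, and its level sets are clearly bounded. The piece containing $H_j$ is active only where $H_j(x)\ge1$. At such a point $\|x\|\ge1/(2\lambda_j)$, so the Hessian of this piece has norm at most $8\lambda_j^8<\Lambda$. The other pieces are convex. Thus $f+\frac\Lambda2\|\cdot\|^2$ is locally convex and hence convex, which proves (F1).

Locally, $f$ is a maximum of finitely many smooth functions. Therefore, $\partial f(x)$ is the convex hull of the active gradients.

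Put $y^*=Pe_i/\|Pe_i\|$. Then $\nabla q_j(x)^Ty^*=x^Ty^*/q_j(x)\le1$. By (R2) and (8),

$$e_i^Ty^*\ge0.7,\qquad\nabla H_j(x)^Ty^*\le1.1\qquad\text{for all }j\text{ and all }x\neq0.\tag{10}$$

If $\|y-y^*\|\le1/\Lambda$, it follows that $e_i^Ty\ge0.6$ and $\nabla H_j(x)^Ty\le1.2$. By homogeneity, the linearizations of the four kinds of pieces at $x$ take at $y$ the values

$$-1,\qquad-4e_i^Ty,\qquad\nabla H_j(x)^Ty-1-4e_i^Ty,\qquad x^Ty/\|x\|-R.$$

All of them are at most $-1$, which proves (F3). Taking $x=y$ in (2) gives $\min f=-1$. Since $f(0)=0$, (F2) holds as well.

Now let $\|x\|\le R-2$. Suppose that $f>-1/2$ on the closed ball of radius $10^{-3}$ about $x$. Only pieces of the second and third kinds are active there. By (10), all subgradients on this ball satisfy $\xi^Ty^*\le-1$, and so do their convex combinations. Hence $x$ is not $(10^{-3},1/2)$-stationary.

Under either hypothesis of the lemma, there is therefore a point $x'$ with $\|x-x'\|\le10^{-3}$ and $f(x')\le-1/2$. By (7),

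$$4e_i^Tx'\ge\max\{1,H_D(x')\}-\tfrac12\ge\tfrac12\max\{1,H_D(x')\}.$$

Thus $\|x'\|\ge1/8$ and, by (8), $e_i^Tx'\ge q_D(x')/9$. We conclude that

$$e_i^Tx'\ge\|x'\|/9,\qquad\|W_Dx'\|\le9\lambda_D^{-1/2}\|x'\|,\qquad\|x-x'\|\le0.008\|x'\|.$$

These inequalities imply (9). □

Finally, we describe how $f_i$ is evaluated. Near the origin it equals $-4e_i^Tx$, and no data are needed. Elsewhere we use the following procedure.

**Algorithm 2. (Evaluation).**

*Data:* An index $i$ and a point $x\ne0$.

*Step 0:* (*Initialization.*) Set the *direction* $z=x/\|x\|$ and $j=1$.

*Step 1:* (*Reading.*) Read the samples (6) of the cubes of level $j$ that contain $z$. There are at most $n+1$ of them, and they determine $H_j$ near $x$.

*Step 2:* (*Test.*) If $j<D$ and $H_j(z)\le2\lambda_{j+1}$, increase $j$ by one and go to Step 1.

*Step 3:* (*Answer.*) Return the germ at $x$ of the formula for $f_i$ with $H_{j+1},\dots,H_D$ omitted. We call $j$ the *depth* of the evaluation.

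For regular data the answer is exactly $[f_i]_x$. Indeed, if the procedure stops at $j<D$, then $H_j(z)>2\lambda_{j+1}>H_l(z)$ for all $l>j$ by (8). Also by (8), for regular data an evaluation of depth at least $j+1$ has $q_j(z)\le3\lambda_{j+1}$, and thus

$$\|W_j^{1/2}z\|\le3\lambda_{j+1}\lambda_j^{-1/2}.\tag{11}$$

## 3 Complexity Analysis

In this section, we prove that a method with $M=\lfloor n^{2-\alpha}L\rfloor$ bits cannot find aligned points quickly.

An *experiment* is a deterministic rule that calls Algorithm 2 at most $N$ times, choosing each call from the samples read so far. It has no memory restriction. Its *record* is the list of the samples read.

The *rank* $\rho_j$ of a set of evaluations is the least dimension of a subspace that lies within distance $h_j^3$ of all their directions of depth at least $j$. The rank of a union is at most the sum of the ranks.

We begin with two technical results. An experiment with small $\rho_j$ learns essentially only a few products with $W_j$ (Lemma 4), and a few products yield far fewer approximate null vectors (Lemma 5). Consequently, the rank drops by the factor $a$ from one level to the next (Lemma 6). The exceptional probability is small enough for a union bound over all memory states, so each level multiplies the required number of evaluations by $a$ (Lemma 7). Lemma 8 treats the last level, and Theorem 9 collects the results.

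**LEMMA 4.** *For every experiment and every $j$, there is a randomized procedure with the following properties. It knows the matrices $W_l$, $l\ne j$, computes at most $2r$ products of $W_j$ with vectors, and either gives up or produces a record. For every event $\mathcal E$ determined by the matrices and the record,*

$$\mathbb P\big(\mathcal E,\ \rho_j\le r,\ \|W_j\|\le n\big)^2\le2\,\mathbb P\big(\text{the procedure produces a record for which }\mathcal E\text{ holds}\big).$$

PROOF. Omit the index $j$ from $W$, $q$, $\lambda$, and $h$. The procedure runs the experiment and draws the samples of the other levels from their true distribution. It maintains a subspace $U$, initially $\{0\}$. Whenever level $j$ is to be read in a direction $z$ with $\operatorname{dist}(z,U)>h$, it adds $z$ to $U$ and computes $Wz$. It gives up if this would be the $2r$th vector added.

This rule never gives up on a record with $\rho_j\le r$. Otherwise, consider the matrix whose columns are the $2r$ selected vectors. The product of its singular values exceeds $h^{2r}$. All of them are at most $\sqrt{2r}$, and $r$ of them are at most $\sqrt{2r}\,h^3$. Hence $h^{2r}<(2r)^rh^{3r}$, which contradicts $2rh<1$.

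Let the columns of $Q$ be the vectors selected so far. The procedure knows the matrix

$$\tilde W=WQ(Q^TWQ)^+Q^TW=W^{1/2}P_{W^{1/2}U}W^{1/2}.$$

It satisfies $0\preceq\tilde W\preceq W$ and agrees with $W$ on $U$. When a sample of level $j$ is needed for the first time, the procedure draws it from (6) with $q$ replaced by $\tilde q(x)=(\|x\|^2+\lambda x^T\tilde Wx)^{1/2}$. It stores the sample and reuses it in all later evaluations.

Suppose that $\|W\|\le n$. The center $p$ of a cube being read satisfies $\operatorname{dist}(p,U)\le\sqrt n\,h$ and $\|p\|\ge1/2$. Since the symmetric matrix $W-\tilde W$ vanishes on $U$, we have

$$|q(p)-\tilde q(p)|\le\lambda p^T(W-\tilde W)p\le\lambda n^2h^2\le\lambda^2h^2$$

and

$$\|\nabla q(p)-\nabla\tilde q(p)\|\le\frac{\lambda\|(W-\tilde W)p\|+\|\nabla\tilde q(p)\|\,|q(p)-\tilde q(p)|}{q(p)}\le\lambda^2h.$$

Measured in the standard deviations of (6), the true and simulated means thus differ by a vector of norm at most $2\lambda^2h^{1/2}\le1/\lambda$.

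Fix the matrices and the samples of the other levels, and stop the true experiment whenever the rule gives up. Given the past, each new sample is Gaussian with the same covariance in both processes. Its likelihood ratio therefore has conditional second moment at most $\exp(\lambda^{-2})$ under the simulated law. There are at most $N(n+1)$ samples, so the likelihood ratio of the whole record has second moment at most $\exp(N(n+1)\lambda^{-2})\le2$.

The Cauchy–Schwarz inequality gives the claim for the fixed data. Averaging over them and using Jensen's inequality completes the proof. □

We shall use the following standard consequence of rotation invariance (see, e.g., [7]).

* (I) Suppose that the law of a random symmetric matrix is invariant under orthogonal conjugation. Given finitely many adaptively chosen vectors and their products with the matrix, its conditional law is invariant under conjugation by every orthogonal map that fixes these vectors and products.

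**LEMMA 5.** *Let $j<D$ and $\tau=\lambda_D^{-1/5}$. Suppose that a randomized procedure accesses $W_j$ only through at most $2r$ products with vectors and then names a $k$-dimensional subspace $Y$. Then*

$$\mathbb P\big(\|P_{E_j}y\|\le\tau\|y\|\text{ for all }y\in Y\big)\le\lambda_D^{-kr/5}.$$

PROOF. Write $W=W_j$, $E=E_j$, and $s=3r$. We may assume that the procedure is deterministic. By appending a basis of $Y$, we may also assume that it multiplies $s$ vectors $w_1,\dots,w_s$ whose span contains $Y$.

*Reduction to linear combinations.* Let $b_1,\dots,b_s$ be independent standard Gaussian vectors, independent of $W$. We construct a second procedure, which multiplies $W$ by vectors

$$u_t\in\operatorname{span}\{b_1,\dots,b_t,Wu_1,\dots,Wu_{t-1}\}.\tag{12}$$

It maintains an orthogonal matrix $O$, initially $I$, and runs the first procedure on $O^TWO$.

At step $t$, let $V$ be the span of the earlier vectors and products of the first procedure. Write $w_t=w'+w''$ with $w'\in V$ and $w''\perp V$. If $w''\ne0$, replace $O$ by $OO'$, where $O'$ is uniformly distributed among the orthogonal maps that fix $V$ pointwise. The earlier products remain valid. By (I), the joint law of these products and $O^TWO$ does not change.

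The direction of the new vector $Ow''$ is uniform in $(OV)^\perp$. Hence we may generate $O'$ so that this is the direction of $P_{(OV)^\perp}b_t$. Put $u_t=Ow_t$ and return $O^TWu_t$ to the first procedure. Since $OV$ is spanned by the earlier $u_l$ and $Wu_l$, relation (12) follows by induction.

At the end, $O^TWO$ has the law of $W$, and $u_t=Ow_t$ for all $t$. It therefore suffices to bound the probability of the event

$$\mathcal A=\big\{\operatorname{span}\{u_1,\dots,u_s\}\text{ has a }k\text{-dimensional subspace on which }\|P_Ey\|\le\tau\|y\|\big\}.$$

*Change of measure.* Let $\mathbb P'$ be the law obtained when the Gaussian factor $G_j$ has $m-2s$ columns instead of $m$, and the second procedure is unchanged. Fix $E$ and the internal randomness of this procedure. Then $\mathcal A$ is determined by the products it obtains.

We recall the Bartlett decomposition (compare [5]). Let $S=GG^T$, where $G$ is standard Gaussian with $\nu$ columns, and let $u$ be a unit vector. Then the following three objects are independent:

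* the pivot $\pi=u^TSu$, which has the law $\chi^2_\nu$;
* the vector $(Su-\pi u)/\sqrt\pi$, which is standard Gaussian in $u^\perp$;
* the matrix $S-Suu^TS/\pi$, which has the same form as $S$ on $u^\perp$, with $\nu-1$ columns.

We apply this repeatedly. It shows that $s$ adaptive products are a function, not depending on $\nu$, of standard Gaussian vectors and of independent pivots with $\nu,\dots,\nu-s+1$ degrees of freedom.

For $d\ge m-3s\ge m/2$, the density ratio of $\chi^2_{d+2s}$ to $\chi^2_d$ has, under the latter law, the second moment

$$\frac{\Gamma(d/2+2s)\,\Gamma(d/2)}{\Gamma(d/2+s)^2}\le e^{4s^2/d}\le e^{8s^2/m}.$$

Here we used $(\ln\Gamma)''(t)\le2/t$ for $t\ge1$. By the Cauchy–Schwarz inequality and averaging,

$$\mathbb P(\mathcal A)^2\le e^{8s^3/m}\,\mathbb P'(\mathcal A).\tag{13}$$

*Estimate under $\mathbb P'$.* Now $W$ has a $2s$-dimensional null space $K$ inside $E$. It is independent of $B=[b_1\ \dots\ b_s]$, so $P_KB$ is a $2s\times s$ standard Gaussian matrix in an orthonormal basis of $K$.

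Suppose that $\mathcal A$ holds and that $\|B\|\le n^2$. By (12), each vector $y$ of the subspace in $\mathcal A$ can be written as $y=Bc+Wu$, with $c$ depending linearly on $y$. Then

$$\|y\|\le2\|P_{E^\perp}y\|\le2n^2\|c\|,\qquad\|P_KBc\|=\|P_Ky\|\le2\tau n^2\|c\|.$$

By the first inequality, these vectors $c$ form a $k$-dimensional subspace of $\mathbb R^s$.

Choose a basis matrix of this subspace and a set $J$ of $k$ rows with the largest absolute determinant. By Cramer's rule, the subspace has a basis with entries in $[-1,1]$ that is the identity on $J$. Hence each column of $P_KB$ indexed by $J$ lies within distance $2\tau n^2\sqrt s\le\lambda_D^{-1/6}$ of the span of the columns outside $J$.

For fixed $J$, these $k$ distances are independent, and each is the norm of a standard Gaussian vector in $\mathbb R^{s+k}$. Such a norm is at most $t\le1$ with probability at most $t^s$. Since $\|B\|>n^2$ has probability at most $e^{-n^4/8}$, we obtain

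$$\mathbb P'(\mathcal A)\le2^s\lambda_D^{-kr/2}+e^{-n^4/8}.$$

By (3), we have $s^3/m=o(kr)$ and $kr\log\lambda_D\le n^3$. The claim now follows from (13). □

**LEMMA 6.** *For every experiment and every $j<D$,*

$$\mathbb P\big(\text{the data are regular},\ \rho_j\le r,\ \rho_{j+1}>k\big)\le2^{-3M}.$$

PROOF. Let $\mathcal E$ be the event that (R1) holds, $\rho_{j+1}>k$, and all directions of depth at least $j+1$ satisfy (11). It is determined by the matrices and the record, and it contains the event in the statement.

Let the columns of $Z$ be the directions of depth at least $j+1$, and let $Y$ be spanned by the first $k$ left singular vectors of $Z$. Thus $Y$ depends only on the record. On $\mathcal E$, the first $k+1$ singular values exceed $h_{j+1}^3=\lambda_{j+1}^{-24}$, since otherwise $\rho_{j+1}\le k$. Every $y\in Y$ is then of the form $Zc$ with $\|c\|\le\lambda_{j+1}^{24}\|y\|$. By (R1), (11), and (4),

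$$\|P_{E_j}y\|\le n\|W_j^{1/2}y\|\le3n\sqrt N\,\lambda_{j+1}^{25}\lambda_j^{-1/2}\|y\|\le\lambda_j^{-0.24}\|y\|\le\lambda_D^{-1/5}\|y\|.$$

The procedure of Lemma 4 can compute $Y$ from its record, and the other matrices are independent of $W_j$. By Lemma 5, it produces a record satisfying $\mathcal E$ with probability at most $\lambda_D^{-kr/5}$. By Lemma 4, the probability in the statement is at most $\sqrt2\,\lambda_D^{-kr/10}$.

Finally, (3) and (4) give

$$kr\log\lambda_D\ge(1-o(1))\,n^{2-7\beta-\alpha/2}L=(1-o(1))\,n^{2-0.85\alpha}L.$$

For large $n$, this exceeds any fixed multiple of $M$. □

Now consider a method of the form of Algorithm 1 with $M$ bits and

$$nT\le a^{D-1}.\tag{14}$$

Fix its seed $\omega$. Run it on $f_1,\dots,f_n$ in turn, resetting the state each time and answering by Algorithm 2. We call this the *combined run*. It is an experiment, since $a^{D-1}\le N$. Its behavior from any time onward is determined by that time, the current state, and the samples read afterward.

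**LEMMA 7.** *With probability $1-o(1)$, the data are regular and the combined run has $\rho_D\le r$.*

PROOF. For a time $t$, a state $\sigma\in\{0,1\}^M$, and a level $j<D$, consider the following experiment. It starts the combined run at time $t$ in state $\sigma$ and performs the next $a^{j-1}$ evaluations, or all remaining ones if there are fewer.

There are at most $DN2^M\le2^{2M}$ such experiments. By Lemmas 2 and 6, with probability $1-o(1)$ the data are regular and each of these experiments satisfies

$$\rho_j\le r\quad\Longrightarrow\quad\rho_{j+1}\le k.\tag{15}$$

Assume that this is so. We prove by induction on $j$ that every window of at most $a^{j-1}$ consecutive evaluations of the actual run has $\rho_j\le r$. This is clear for $j=1$.

Suppose that it holds for some $j<D$. Every window of at most $a^{j-1}$ evaluations is contained in one of the experiments above, started in the state actually reached. By the induction hypothesis and (15), it has $\rho_{j+1}\le k$. A window of at most $a^j$ evaluations is a union of at most $a$ such windows, so it has $\rho_{j+1}\le ak=r$.

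The case $j=D$ and (14) complete the proof. □

**LEMMA 8.** *Let $x^{(1)},\dots,x^{(n)}$ be the points returned in the combined run. With probability $1-o(1)$, the point $x^{(i)}$ is $i$-aligned for at most $1600r$ indices $i$.*

PROOF. Let $\mathcal E$ be the event that there are more such indices. By Lemmas 4 and 7, it suffices to show that the procedure of Lemma 4 with $j=D$ produces a record satisfying $\mathcal E$ with probability $o(1)$.

Condition on everything this procedure has seen. The points $x^{(i)}$ and its final subspace $U$ are then fixed. Since $W_D$ is a projection, the subspace $V=U+W_DU$ is invariant under $W_D$, and $\dim V\le4r$.

By (I), the restriction of $W_D$ to $V^\perp$ is a uniformly distributed projection of rank at least $\lfloor n/4\rfloor-4r$. By concentration on the sphere, with probability $1-ne^{-\Omega(n)}$ we have

$$\|W_Dx^{(i)}\|\ge\|W_DP_{V^\perp}x^{(i)}\|\ge\tfrac13\|P_{V^\perp}x^{(i)}\|\qquad\text{for all }i.\tag{16}$$

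Since $\sum_i\|P_Ve_i\|^2\le4r$, all but at most $1600r$ indices satisfy $\|P_Ve_i\|\le1/20$. If $x^{(i)}$ were $i$-aligned for such an index, we would have

$$\|P_{V^\perp}x^{(i)}\|\ge e_i^Tx^{(i)}-\|P_Ve_i\|\,\|x^{(i)}\|\ge\|x^{(i)}\|/20>0.$$

Then (16) would give $\|W_Dx^{(i)}\|\ge\|x^{(i)}\|/60$, contrary to (9). □

**THEOREM 9.** *There is an absolute constant $c>0$, and for every $\alpha\in(0,1)$ there is a constant $C_\alpha$, with the following property. Suppose that $n\ge C_\alpha$ and that $L=\log\Lambda$ satisfies $C_\alpha\log n\le L\le n$. Consider any method of the form of Algorithm 1 with*

$$M\le n^{2-\alpha}L\qquad\text{and}\qquad T\le n^{c\alpha^2\log(L/\log n)}.$$

*Then there is a function $f\in\mathcal F(n,\Lambda)$ such that, with probability at least $9/10$ over the seed, the returned point $x$ satisfies $f(x)>-1/2$ and is not $(10^{-3},1/2)$-stationary.*

PROOF. By adding unused bits, we may take $M=\lfloor n^{2-\alpha}L\rfloor$. Since $a\ge n^{\beta/2}$ and $D\ge5/\beta$, we have $a^{D-1}/n\ge n^{\beta D/4}$. By (3), condition (14) therefore holds if $c$ is small enough.

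Choose the data, the seed $\omega$, and a uniformly distributed index $i$ independently. Lemmas 2 and 8 hold uniformly in $\omega$, and $r=o(n)$. Thus, with probability $1-o(1)$, the data are regular and the point returned by the method on $f_i$ is not $i$-aligned.

The trial points and the returned point form a finite family of random vectors. Hence we can fix $R\ge3$ so large that all of them have norm at most $R-2$ with probability at least $99/100$. In that case the runs on $f_i$ and $f_{i,R}$ coincide.

By averaging, there are fixed regular data and a fixed index $i$ with the following property. With probability at least $9/10$ over $\omega$, the point returned on $f_{i,R}$ has norm at most $R-2$ and is not $i$-aligned. Lemma 3 shows that $f=f_{i,R}$ is the required function. □

Note that the constants in the stationarity test can be rescaled. For any $\delta,\varepsilon>0$, the function $2000\,\delta\varepsilon f(x/(1000\delta))$ has Lipschitz constant $2\varepsilon\Lambda$ and initial gap $2000\,\delta\varepsilon$. Theorem 9 applies to the search for its $(\delta,\varepsilon)$-stationary points. Only a bounded number of steps can decrease this function by a fixed fraction of $\delta\varepsilon$, so the superpolynomial cost is incurred between such steps.

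## 4 Conclusion

In this paper, we have proved that the dense matrix cannot in general be dispensed with at polynomial cost in nonsmooth nonconvex optimization. On the class $\mathcal F(n,\Lambda)$, a memory of $O(n^2\log\Lambda)$ bits allows $O(n\log\Lambda)$ evaluations. A memory of $n^{2-\alpha}\log\Lambda$ bits, for any fixed $\alpha>0$, allows no bound that is polynomial in $n$ and $\log\Lambda$. The test functions have bounded level sets and are locally maxima of finitely many smooth functions, so they are of the kind for which limited memory bundle methods are designed.

The result is a worst-case bound, and it measures memory in bits rather than in exact real numbers. We have not shown that the exponent in Theorem 9 is optimal. Nor does the theorem settle the question of Woodworth and Srebro for convex functions with exact values and subgradients: the perturbation (6) preserves star-convexity and weak convexity, but not convexity.
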